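\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sgn}{\mathrm{sgn}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}

\begin{document}
\title{Adaptive Outliers Cost More in Huber Regression\\ with Gaussian Covariates and Dependent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear regression in dimension $d$ when an adversary inspects $n$ samples and replaces $o$ of them. As in the model of Sasai and Fujisawa, the noise has a bounded absolute moment and may depend on the covariates, provided that its Huber score is uncorrelated with them. For Gaussian covariates with any nonsingular covariance, and for $d/n$ and $o/n$ below an inverse power of $\log n$, we determine the minimax error up to logarithmic factors. It contains the term $\sqrt{o/n}\,(d/n)^{1/4}$, which disappears when the samples are contaminated independently of each other. For instance, when $d=o=n^{2/3}$, the rate for one coefficient is $n^{-1/4}$ against the first adversary and $n^{-1/3}$ against the second. The estimators that match our lower bounds do not need to know the covariance, but they are not computationally efficient.
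\end{abstract}

\section{Introduction}
Let $(x_i,y_i)_{i=1}^n$ be i.i.d.\ samples from the model
\begin{align}\label{model}
y=x^\top\beta+\xi,\qquad \E|\xi|\le\sigma,\qquad \E[h(\xi/\tau)\,x]=0 .
\end{align}
Here $x\in\R^d$ has mean zero and covariance $\Sigma\succ0$, the function $h(t)=\max\{-1,\min\{t,1\}\}$ is the derivative of the Huber loss, and $\tau$ is a known threshold. We wish to estimate $\beta$ from a contaminated sample $(X_i,Y_i)_{i=1}^n$. Put $\varepsilon=o/n$. We consider two adversaries.
\begin{itemize}
\item An \emph{adaptive} adversary sees the whole sample and replaces at most $o$ points.
\item A \emph{non-adaptive} adversary must keep the $n$ quadruples $(x_i,y_i,X_i,Y_i)$ independent, and replaces at most $o$ points in expectation. This covers Huber's contamination model, sampling from any law within total variation distance $\varepsilon$, and $o$ outliers fixed in advance.
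\end{itemize}

Sasai and Fujisawa \cite{SF} treat \eqref{model} with an adaptive adversary and $L$-subGaussian covariates; their $\lambda_o\sqrt n$ is our $\tau$. Let $\lambda_{\max}$ and $\lambda_{\min}$ be the extreme eigenvalues of $\Sigma$, and let $r_\Sigma=\mathrm{Tr}(\Sigma)/\|\Sigma\|_\op$ be its stable rank. For $\tau\ge72L^4\sigma$ and under a smallness condition, their Theorem 3.1 gives a polynomial-time estimator whose error, at a fixed confidence level, is at most
\begin{align}\label{SFbound}
c(L)\,\tau\,\frac{\sqrt{\lambda_{\max}}}{\lambda_{\min}}\left(\sqrt{\frac{r_\Sigma}{n}}+\sqrt\varepsilon\right).
\end{align}
Other efficient estimators appear in \cite{BP,CAT,DKS,PJL}, and \cite{ABCS,DKS} give computational lower bounds for unknown covariance. With Gaussian noise and Huber's contamination, the minimax prediction error is of order $\sqrt{d/n}+\varepsilon$ \cite{Gao}. In these guarantees, as in the general theory of \cite{CGR}, the cost of the outliers is a function of $\varepsilon$ that does not involve $d/n$.

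Since $\lambda_{\max}r_\Sigma\ge d\lambda_{\min}$, the bound \eqref{SFbound} is at least of order $\tau\lambda_{\min}^{-1/2}(\sqrt{d/n}+\sqrt\varepsilon)$. The Gaussian linear model suggests that $d$ could be replaced by $r_{\Sigma^{-1}}$, and $\sqrt\varepsilon$ by $\varepsilon$. We show that neither replacement is possible in general, and we find the correct terms for Gaussian covariates. Section \ref{sec:result} contains the formal statements.

\begin{theorem}\label{t:informal}
Consider \eqref{model} with Gaussian covariates and a fixed ratio $\tau/\sigma\ge72$. Let $d\ge2$ and $\sqrt{d/n}+\varepsilon\le c/\log^2n$. For every $\Sigma\succ0$, the smallest bound on $\|\hat\beta-\beta\|_2$ that can be guaranteed with probability $0.95$ against an adaptive adversary is, up to powers of $\log n$,
\begin{align}\label{rate}
\frac{\tau}{\sqrt{\lambda_{\min}}}\left(\sqrt{\frac{r_{\Sigma^{-1}}}{n}}+\frac{d^{1/4}}{\sqrt n}+\frac dn+\varepsilon+\sqrt\varepsilon\Big(\frac dn\Big)^{1/4}\right).
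\end{align}
Against a non-adaptive adversary it is \eqref{rate} without the last term. The lower bounds hold when $\Sigma$ is known, and the upper bounds hold when it is unknown.
\end{theorem}

Our main concern is the last term. If $R$ is the sum of the first three terms in the bracket, it dominates when $R^2\sqrt{n/d}\ll\varepsilon\ll\sqrt{d/n}$. This range is nonempty whenever $r_{\Sigma^{-1}}\ll d\ll n$. If instead $r_{\Sigma^{-1}}$ is of order $d$, the bracket reduces to $\sqrt{d/n}+\varepsilon$. For a single coefficient, the last term matters even when $\Sigma=I$ (Corollary \ref{c:sep}).

The term arises as follows. Under \eqref{model}, one coefficient can be proportional to the norm of all the others. A squared norm is estimated by the inner product of two averages, each carrying noise of length $\sqrt{d/n}$. An adversary who sees one noise vector can move the other average by $\varepsilon$ along it, which changes the squared norm by $\varepsilon\sqrt{d/n}$.

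\begin{remark}
Gaussian vectors are $L$-subGaussian with $L=\sqrt{8/3}$, so our lower bounds limit every improvement of \cite[Theorem 3.1]{SF}. Our hard examples have noise that depends on $x$ and has mass near $\pm\tau$. That theorem allows both features, but we do not claim \eqref{rate} for independent noise. Our upper bounds are proved only for Gaussian covariates, and they use an exhaustive search.
\end{remark}

The closest earlier work concerns testing whether a Gaussian mean is zero. Narayanan \cite{Nar} found the separation distance $d^{1/4}/\sqrt n+\sqrt\varepsilon(d/n)^{1/4}$ for adaptive contamination, and Canonne et al.\ \cite{CHLLN} showed that an oblivious adversary is strictly weaker for this test. They remark that the two adversaries appear to be equally strong in estimation problems, including linear regression. Blanc and Valiant \cite{BV} prove a general equivalence up to a polynomial increase of the sample size, which is compatible with a gap between rates. We know of no earlier such gap for regression coefficients. The term $d^{1/4}/\sqrt n$ is the classical detection boundary in regression \cite{ITV}. For smooth estimating equations without outliers, the jackknife estimates one coefficient at rate $n^{-1/2}$ when $d^{3/2}\ll n$ \cite{Lin}; the assumptions there exclude the Huber loss.

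Our lower bound for the last term embeds a version of this testing problem in \eqref{model}. The matching upper bound is the harder part, because an adaptive adversary destroys the independence between a pilot estimate and the remaining data. We therefore use no pilot. We accept a candidate if its empirical score has the length and the direction of pure noise, and we show deterministically that any two accepted candidates are close.

Section \ref{sec:method} describes the estimators and the hard examples. Section \ref{sec:result} states the theorems, and Section \ref{sec:key} lists the propositions behind them. The theorems are deduced in Section \ref{sec:pmt}, and the propositions are proved in Section \ref{sec:pp}.

\section{Method}\label{sec:method}
Except in Section \ref{sec:result}, we rescale $y$ so that $\tau=1$ and $\sigma\le1/72$. We assume $n\ge200$ and write $N=\log n$. The letters $c$ and $C$ denote positive numerical constants, $\|\cdot\|$ is the Euclidean norm, and $g$ denotes a standard normal variable independent of everything else.

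Let $\mathcal P$ be the set of laws satisfying \eqref{model} with $x\sim\mathcal N(0,\Sigma)$ for some $\Sigma\succ0$. By Lemma \ref{l:curv} below, a law in $\mathcal P$ determines $\beta$. We measure the error by $\|M(\hat\beta-\beta)\|$, where $M$ is a fixed nonzero matrix with $d$ columns. For a given $P\in\mathcal P$ we write
\[
z=\Sigma^{-1/2}x,\qquad \xi=y-x^\top\beta,\qquad A=M\Sigma^{-1/2},
\]
and we use $(z,\xi)$ as coordinates on the sample space. Define
\begin{align}\label{bdef}
b_{\rm na}=\frac{d^{1/4}}{\sqrt n}+\frac dn+\varepsilon,\qquad b_{\rm ad}=b_{\rm na}+\sqrt\varepsilon\Big(\frac dn\Big)^{1/4}.
\end{align}
The estimators use large numerical constants $C_1,C_2,C_3$, chosen in this order, and the parameters
\[
\bar o=2o+\lceil 2N\rceil,\qquad \nu=C_1N^2\Big(\frac dn+\varepsilon\Big),\qquad \rho=C_2N^2\Big(\sqrt{\frac dn}+\varepsilon\Big).
\]
After discarding at most two samples, they split the indices into batches $I_1,I_2,I_3$ of size $m=n/3$. The word ``fits'' is defined in Section \ref{sec:fit} and depends on a tolerance $b$.

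\begin{algo}[adaptive adversary]\label{a:ad}
Set $b=C_3N^4b_{\rm ad}$. Find $\hat P\in\mathcal P$ and an index set $\hat T$ with $|\hat T|\ge n-o$ such that $\hat P$ fits every $T\subset\hat T$ with $|T|\ge n-2o$. Return the coefficient vector of $\hat P$.
\end{algo}

\begin{algo}[non-adaptive adversary]\label{a:na}
Set $b=C_3N^4b_{\rm na}$. Apply TRIM to each batch, and let $T$ be the union of the three results. Find $\hat P\in\mathcal P$ that fits $T$. Return the coefficient vector of $\hat P$.
\end{algo}

If a search fails, the algorithm returns zero. Our guarantees hold simultaneously for all admissible choices of $\hat P$ and $\hat T$. The use of nested subsets in Algorithm \ref{a:ad} follows the resilience argument of \cite{SCV}.

\subsection{SUBSPACE}
Call $F(z,\xi)$ \emph{simple} if $F=q(z)1_H$, where $H$ is an open half-space of $\R^{d+1}$ or the whole space, and $q$ is a product of zero, one or two forms $u^\top z$ with $\|u\|\le1$.

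Let $\bar P$ be the law of $(z,\xi+g/n)$. For a subspace $V\subset\R^d$ with orthogonal projection $\Pi_V$, let $\bar P_V$ be obtained from $\bar P$ by replacing $\Pi_{V^\perp}z$ with an independent copy, keeping the last coordinate fixed. Both laws have densities. The next lemma says that, as far as simple functions can tell, the noise depends on few directions of $z$. Its proof is the entropy form \cite{Tao} of the weak regularity argument of \cite{FK}; a related dimension reduction appears in \cite{DKKTZ}.

\begin{lemma}\label{l:reg}
For each $P\in\mathcal P$ there is a subspace $V$ with $\dim V\le36N\sqrt d$ such that $|\E_{\bar P}F-\E_{\bar P_V}F|\le d^{-1/4}$ for every simple $F$.
\end{lemma}
\begin{proof}
Let $J(V)$ be the mutual information between $\Pi_Vz$ and $\bar\xi=\xi+g/n$. The differential entropy of $\bar\xi$ is at most $\log(2e\E|\bar\xi|)\le0$. Its conditional entropy given $z$ is at least the entropy of $g/n$, which exceeds $-N$. Hence $0\le J(V)\le N$.

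Start with $V=\{0\}$. If some $F$ violates the conclusion, let $V'$ be spanned by $V$ and the at most three directions of $z$ on which $F$ depends. By the chain rule, the Kullback--Leibler divergence between the laws of $(\Pi_{V'}z,\bar\xi)$ under $\bar P$ and $\bar P_V$ is $J(V')-J(V)$. Under both laws $\E F^2\le3$. The Cauchy--Schwarz inequality and $\int(\sqrt{dQ}-\sqrt{dQ'})^2\le\KL(Q\|Q')$ give $d^{-1/2}<12(J(V')-J(V))$. Replace $V$ by $V'$ and repeat. This stops after at most $12N\sqrt d$ steps.
\end{proof}
We fix one such subspace $V=V(P)$ for each $P$.

\subsection{FIT}\label{sec:fit}
For an index set $T$ and a candidate $P$, let $\hat\E_jF$ be $1/m$ times the sum of $F$ over the observed points with indices in $T\cap I_j$. Put
\[
\zeta_j=\hat\E_j[h(\xi)z]\quad(j=1,2),\qquad S=\hat\E_3[zz^\top].
\]
\begin{definition}
$P$ \emph{fits} $T$ if the following conditions hold:
\begin{align}
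|\hat\E_jF-\E_PF|&\le\rho &&\text{for all simple $F$ and $j=1,2,3$},\label{F1}\\
\|\Pi_V\zeta_j\|&\le b &&\text{for } j=1,2,\label{F2}\\
|\zeta_1^\top S^{-1}\zeta_2|&\le b^2,\label{F3}\\
\|A\zeta_j\|&\le C_1\|A\|_F/\sqrt n+b\|A\|_\op &&\text{for } j=1,2.\label{F4}
\end{align}
\end{definition}
Huber regression would choose $\beta$ so that $\zeta_1+\zeta_2=0$, which typically makes the product in \eqref{F3} of order $-d/n$. Condition \eqref{F3} instead asks the two scores to be nearly orthogonal, as they are at the true parameter.

\subsection{TRIM}
For a batch $I_j$, TRIM returns the first subset $T_j\subset I_j$, in a fixed order, such that $|T_j|\ge m-\bar o$ and
\begin{align}\label{trim}
\sum_{i\in K}X_iX_i^\top\preceq\nu\sum_{i\in T_j}X_iX_i^\top\qquad\text{for all }K\subset T_j\text{ with }|K|\le\bar o .
\end{align}
It returns $I_j$ if there is no such subset. Like the weighting step of \cite{SF}, it looks only at the covariates. It does not look at the other batches.

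\subsection{The hard examples}
Let $k=d-1$ and $p=\sigma/12$, and write $z=(z_1,w)\sim\mathcal N(0,I)$ with $w\in\R^k$. Given $\Delta\in\R^k$, a function $\ell:\R^k\to[-1,1]$ and $\iota\in\{0,1\}$, we define a law $P(\Delta,\ell,\iota)$ of $(z,y)$. Draw a type independently of $z$, and set
\[
y=\begin{cases}
w^\top\Delta+pg&\text{type 0, with probability }1-2p,\\
\chi_1\,\sgn(z_1)&\text{type 1, with probability }p,\\
-2\chi_2\,\sgn(z_1)&\text{type 2, with probability }p.
\end{cases}
\]
Here $\chi_1,\chi_2$ are random signs with $\E[\chi_1|z]=\ell(w)$ and $\E[\chi_2|z]=\iota$. We use $\ell=0$, $\ell=1$ and
\[
\ell_\Delta(w)=\gamma\cos(\Gamma w^\top\Delta),\qquad \gamma\in[0,1],\ \Gamma\ge0 .
\]
The idea of periodic labels comes from hardness results for agnostic learning such as \cite{DKR}.

\section{Result}\label{sec:result}
\begin{assumption}\label{as}
The clean sample is i.i.d.\ from \eqref{model}, with $x\sim\mathcal N(0,\Sigma)$, $\Sigma\succ0$ and $\tau\ge72\sigma$.
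\end{assumption}
Recall that $A=M\Sigma^{-1/2}$, and recall \eqref{bdef}.

\begin{theorem}[lower bounds]\label{t:lower}
Let $2\le d\le n/100$ and $o\le n/100$. There is $c_*>0$, depending only on $\tau/\sigma$, with the following property. For every $\Sigma\succ0$ and every estimator, which may depend on $\Sigma$, there are a law satisfying Assumption \ref{as} with this $\Sigma$ and an adaptive adversary such that, with probability greater than $1/20$,
\begin{align}\label{lower}
\|M(\hat\beta-\beta)\|\ge c_*\tau\left\{\frac{\|A\|_F}{\sqrt n}+\|A\|_\op\left(\frac{d^{1/4}}{\sqrt n}+\frac{d}{n\log d}+\varepsilon+\sqrt\varepsilon\Big(\frac dn\Big)^{1/4}\right)\right\}.
\end{align}
The same holds with a non-adaptive adversary if the last term is deleted. In both cases the adversary changes only responses.
\end{theorem}

\begin{theorem}[upper bounds]\label{t:upper}
Suppose that Assumption \ref{as} holds and $\sqrt{d/n}+\varepsilon\le c/\log^2n$. Against every adaptive adversary, with probability at least $1-1/n$, Algorithm \ref{a:ad} satisfies
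\[
\|M(\hat\beta-\beta)\|\le C\tau\left(\frac{\|A\|_F}{\sqrt n}+\|A\|_\op\,b_{\rm ad}\log^4n\right).
\]
Against every non-adaptive adversary, Algorithm \ref{a:na} has the same guarantee with $b_{\rm na}$ in place of $b_{\rm ad}$.
\end{theorem}

For $M=I$ we have $\|A\|_\op^2=1/\lambda_{\min}$ and $\|A\|_F^2=r_{\Sigma^{-1}}/\lambda_{\min}$, which gives Theorem \ref{t:informal}. In both settings of the next corollary, $\|A\|_\op=1$ and $\|A\|_F^2<2$, so it follows by substitution.

\begin{corollary}\label{c:sep}
Under Assumption \ref{as}, fix $\tau$ and $\sigma$, and let $d=o=\lceil n^{2/3}\rceil$ with $n$ large. Consider either the loss $|\hat\beta_1-\beta_1|$ with $\Sigma=I$, or the loss $\|\hat\beta-\beta\|$ with $\Sigma=\mathrm{diag}(1,d,\dots,d)$. Up to a factor $O(\log^4n)$, the minimax error at confidence $0.95$ is $n^{-1/4}$ against an adaptive adversary and $n^{-1/3}$ against a non-adaptive one.
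\end{corollary}

\section{Key propositions}\label{sec:key}
The main proposition is deterministic. It makes no assumption on how the data were produced.

\begin{proposition}\label{p:det}
Suppose that $n^{-1/2}\le\rho\le c$ and $b\ge\max\{n^{-1/2},\rho(\rho+d^{-1/4})\}$. If $P,P'\in\mathcal P$ fit the same set $T$, then their coefficient vectors satisfy
\[
\|M(\beta'-\beta)\|\le C\left(C_1\|A\|_F/\sqrt n+b\|A\|_\op\right),
\]
where $A$ is the matrix associated with $P$.
\end{proposition}

The next proposition says that the true law fits.

\begin{proposition}\label{p:fit}
Under the assumptions of Theorem \ref{t:upper}, each of the following holds for the true law $P$ with probability at least $1-1/n$.
\begin{itemize}
\item[(i)] With $b=C_3N^4b_{\rm ad}$, $P$ fits every subset of the clean sample of size at least $n-2o$.
\item[(ii)] With $b=C_3N^4b_{\rm na}$ and a non-adaptive adversary, $P$ fits the set $T$ of Algorithm \ref{a:na}.
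\end{itemize}
\end{proposition}

The last two propositions concern the hard examples.

\begin{proposition}\label{p:coef}
If $\|\Delta\|\le p$, then $P(\Delta,\ell,\iota)\in\mathcal P$. Its first coefficient $\theta_1$ satisfies
\begin{itemize}
\item[(i)] $\theta_1=0$ for $P(0,1,1)$ and for $P(\Delta,0,0)$;
\item[(ii)] $|\theta_1|\ge cp\|\Delta\|$ for $P(\Delta,1,1)$;
\item[(iii)] $|\theta_1|\ge cp\gamma\|\Delta\|/(1+\Gamma\|\Delta\|)^2$ for $P(\Delta,\ell_\Delta,0)$.
\end{itemize}
\end{proposition}

\begin{proposition}\label{p:close}
Let $2\le d\le n/100$ and $\Delta\sim\mathcal N(0,p^2\mu I)$.
\begin{itemize}
\item[(i)] $\KL\big(\E_\Delta P(\Delta,1,1)^{\otimes n}\,\big\|\,P(0,1,1)^{\otimes n}\big)\le\mu^2n^2k/2$.
\item[(ii)] Let $\mu=1/n$, $\gamma=\sqrt{k/n}$ and $\Gamma^2=C_4n\log d/(p^2k)$, with a large numerical constant $C_4$. Then $\E_\Delta P(\Delta,\ell_\Delta,0)^{\otimes n}$ and $\E_\Delta P(\Delta,0,0)^{\otimes n}$ are within total variation distance $1/2$.
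\end{itemize}
\end{proposition}

\section{Proofs of the main theorems}\label{sec:pmt}
\begin{proof}[Proof of Theorem \ref{t:lower}]
It suffices to obtain each term separately. Write $x=\Sigma^{1/2}Uz$, where $U$ is orthogonal and its first column is a top right singular vector of $A$. With $\theta=U^\top\Sigma^{1/2}\beta$, the loss is $\|AU(\hat\theta-\theta)\|\ge\|A\|_\op|\hat\theta_1-\theta_1|$. We use the facts (T1) and (T4) listed in Section \ref{sec:tools}.

Suppose that two priors, each with its adversary, give laws of the observed data within total variation distance $1/2$. Suppose also that, outside prior events of probability $1/10$, the laws lie in $\mathcal P$, with $\theta_1=0$ under the first prior and $|\theta_1|\ge\delta$ under the second. Then $|\hat\theta_1-\theta_1|\ge\delta/2$ with probability greater than $1/20$ for one of these laws. Otherwise, comparing $|\hat\theta_1|$ with $\delta/2$ would give a test whose two errors sum to at most $2(1/20+1/10)<1/2$.

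If $\Delta\sim\mathcal N(0,p^2\mu I)$, then (T4) and Markov's inequality give
\begin{align}\label{normprior}
p\sqrt{\mu k}/100\le\|\Delta\|\le5p\sqrt{\mu k}
\end{align}
with probability at least $9/10$. For each $\mu$ used below, the right-hand side is at most $p$.

\emph{The term $\sqrt\varepsilon(d/n)^{1/4}$.} Let $o\ge1$. Compare $P(0,1,1)$ with $P(\Delta,1,1)$, taking $\mu=o/(n^{3/2}\sqrt k)$. The divergence in Proposition \ref{p:close}(i) is at most $o^2/(2n)$. Marton's inequality \cite{Mar}, \cite[Chapter 8]{BLM} states that if $Q_0$ is a product law on $\R^n$, then any law $Q_1$ can be coupled with $Q_0$ at expected Hamming distance at most $\sqrt{n\KL(Q_1\|Q_0)/2}$.

The covariates have the same law in both models, so we apply this inequality to the responses given the covariates. By Jensen's inequality, the coupled samples differ in at most $o/2$ responses on average. Under the second prior, the adversary draws the coupled sample from its conditional law given the clean one, and substitutes it if at most $o$ responses differ. This succeeds with probability at least $1/2$, so the observed laws are within distance $1/2$. Proposition \ref{p:coef} and \eqref{normprior} give $\delta\ge cp^2\sqrt\varepsilon(d/n)^{1/4}$.

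\emph{The term $d^{1/4}/\sqrt n$.} Use the same pair with $\mu=1/(n\sqrt k)$ and no contamination. The divergence is at most $1/2$, so Pinsker's inequality applies, and $\delta\ge cp^2d^{1/4}/\sqrt n$.

\emph{The term $d/(n\log d)$.} Use the pair of Proposition \ref{p:close}(ii) without contamination. On \eqref{normprior} we have $\Gamma\|\Delta\|\le C\sqrt{\log d}$, so Proposition \ref{p:coef} gives $\delta\ge cp^2d/(n\log d)$.

\emph{The term $\varepsilon$.} Compare $y=\sigma g$ with $y=\sigma\varepsilon z_1+\sigma g$. A maximal coupling given $z$ changes the response with overall probability at most $\varepsilon/2$. A non-adaptive adversary applies it to each point. An adaptive adversary does so whenever at most $o$ changes are needed, which has probability at least $1/2$. Here $\delta=\sigma\varepsilon$.

\emph{The term $\|A\|_F/\sqrt n$.} Let $y=z^\top\theta+\sigma g$ with $\theta\sim\mathcal N(0,\sigma^2I/n)$, and let $Z$ be the design matrix. The posterior is Gaussian with covariance $\sigma^2(Z^\top Z+nI)^{-1}$. By (T1), this dominates $\sigma^2I/(10n)$ with probability at least $1/2$. On that event, Anderson's inequality shows that the loss is stochastically at least $\sigma\|A\tilde z\|/\sqrt{10n}$, where $\tilde z\sim\mathcal N(0,I)$. By the Paley--Zygmund inequality, $\|A\tilde z\|\ge\|A\|_F/2$ with probability at least $3/16$. Finally, $3/32>1/20$.
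\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Both choices of $b$ satisfy the hypotheses of Proposition \ref{p:det}. In the adaptive case, let $\mathcal I$ index the unchanged points. On the event of Proposition \ref{p:fit}(i), the pair $(P,\mathcal I)$ is admissible in Algorithm \ref{a:ad}, so the search succeeds. For any admissible $(\hat P,\hat T)$, the set $\hat T\cap\mathcal I$ has at least $n-2o$ elements. Both $P$ and $\hat P$ fit it, and Proposition \ref{p:det} gives the bound. In the non-adaptive case, Proposition \ref{p:fit}(ii) shows that the search succeeds and that both $P$ and $\hat P$ fit $T$. We conclude in the same way.
\end{proof}

\section{Proofs of Propositions \ref{p:det}--\ref{p:close}}\label{sec:pp}
\subsection{Some tools}\label{sec:tools}
We write $O(t)$ for a number, vector or matrix of norm at most $Ct$, using the operator norm for matrices. We set $h'=1_{(-1,1]}$. The following facts are standard; see \cite{Ver} for (T1) and (T2), and \cite{HKZ} for (T3).
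\begin{itemize}
\item[(T1)] A $j\times d$ standard Gaussian matrix has norm at most $\sqrt j+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$.
\item[(T2)] For $m=n/3$ i.i.d.\ points in $\R^{d+1}$, with probability at least $1-n^{-2}$, the empirical frequency of every intersection of two half-spaces is within $C\sqrt{dN/n}$ of its probability.
\item[(T3)] If $\zeta$ is the average of $m=n/3$ independent centered vectors with subGaussian norms at most $C$, and $K$ is a fixed matrix, then $\|K\zeta\|\le C(\|K\|_F+\sqrt N\|K\|_\op)/\sqrt n$ with probability at least $1-n^{-2}$.
\item[(T4)] A Gaussian vector in $\R^k$ with any mean and with covariance at least $I$ has norm at most $t\sqrt k$ with probability at most $(t\sqrt e)^k$. This follows from Anderson's inequality and a Chernoff bound.
\end{itemize}

\begin{lemma}\label{l:curv}
Let $z\sim\mathcal N(0,I)$, let $\xi$ be any variable with $\E|\xi|\le1/50$, and put $\Psi(\theta)=\E[h(\xi-z^\top\theta)z]$. Then $\Psi$ is $1$-Lipschitz, and
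\begin{align}\label{mono}
\langle\Psi(\theta)-\Psi(\theta'),\theta'-\theta\rangle\ge\tfrac12\|\theta-\theta'\|^2\qquad\text{for }\|\theta\|,\|\theta'\|\le\tfrac1{10}.
\end{align}
For all $\theta$, $\|\Psi(\theta)-\Psi(0)\|\ge\frac12\min\{\|\theta\|,\frac1{10}\}$. If $\|\Psi(0)\|<1/20$, then $\Psi$ has a zero of norm at most $2\|\Psi(0)\|$.
\end{lemma}
\begin{proof}
We have $\Psi(\theta)-\Psi(\theta')=\bar H(\theta'-\theta)$, where $\bar H$ is the average of $\E[zz^\top h'(\xi-z^\top\vartheta)]$ over $\vartheta$ in the segment from $\theta$ to $\theta'$. These matrices lie between $0$ and $I$. If $\|\vartheta\|\le1/10$, the event $|\xi-z^\top\vartheta|\ge1$ has probability at most $2\E|\xi|+4\|\vartheta\|^2\le0.08$. By the Cauchy--Schwarz inequality it contributes at most $\sqrt{3\cdot0.08}<1/2$ to $\E(u^\top z)^2$ for a unit vector $u$. This proves the first three claims. The map $-\Psi$ is the gradient of the Huber risk. If $\|\Psi(0)\|<1/20$, then \eqref{mono} shows that the minimizer of this risk on the ball of radius $1/10$ is interior and has norm at most $2\|\Psi(0)\|$.
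\end{proof}

\subsection{Proof of Proposition \ref{p:det}}
We use the coordinates $(z,\xi)$ of $P$ throughout. Put
\[
D=\Sigma^{1/2}(\beta'-\beta),\qquad s=\|D\|,\qquad B=\Sigma'^{-1/2}\Sigma^{1/2},\qquad \zeta_j'=\hat\E_j[h(\xi-z^\top D)z].
\]
The whitened covariate, residual and scores of $P'$ are $Bz$, $\xi-z^\top D$ and $B\zeta'_j$. Let $\zeta=(\zeta_1+\zeta_2)/2$ and $\zeta'=(\zeta_1'+\zeta_2')/2$. Since $M(\beta'-\beta)=AD$, we may assume $s\ge C_0b$ for a large numerical constant $C_0$. Our aim is to show that $D$ is a bounded multiple of $\zeta-\zeta'$, up to an error $O(b)$.

Let $\|F\|_*$ be the infimum of the total masses of signed mixtures of simple functions that represent $F$. For example, if $\phi$ vanishes at $-\infty$ and is smooth, or if $\phi=h'$, then $\|\phi(\xi-z^\top\theta)\|_*$ is at most the total variation of $\phi$. The same bound holds after multiplication by one or two forms $u^\top z$ with $\|u\|\le1$.

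\paragraph{Step 1: rough bounds.}
By \eqref{F1} for both laws, $S=I+O(\rho)$ and $BSB^\top=I+O(\rho)$. Hence $B^\top B=I+O(\rho)$. A simple function for one law is therefore a bounded multiple of a simple function for the other, and \eqref{F1} gives
\begin{align}\label{PP}
|\E_PF-\E_{P'}F|\le C\rho\|F\|_* .
\end{align}
Averaging over shifts of the response shows that \eqref{PP} also holds for $\bar P$ and $\bar P'$.

Since $h(t)=-1+\int_{-1}^11\{t>r\}\,dr$, we have $\|(u^\top z)h(\xi-z^\top\theta)\|_*\le3$ for unit $u$. Thus \eqref{F1} and \eqref{model} give $\zeta_j,\zeta_j'=O(\rho)$, and $\E_P[h(\xi-z^\top D)z]=\zeta_j'+O(\rho)=O(\rho)$. By Lemma \ref{l:curv}, $s\le C\rho$.

From now on $\E$ denotes expectation under $\bar P$, and
\[
\Psi(\theta)=\E[h(\xi-z^\top\theta)z],\qquad G=\Psi(0)-\Psi(D),\qquad \eta=\E h'(\xi)\in[\tfrac12,1].
\]
Lemma \ref{l:curv} applies because $1/72+1/n\le1/50$, and it gives $s/2\le\|G\|\le s$.

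\paragraph{Step 2: the lengths of the scores.}
We have $h(\xi)-h(\xi-z^\top D)=\int_0^1(z^\top D)h'(\xi-rz^\top D)\,dr$. Passing from $P$ to $\bar P$ changes $G$ by $O(1/n)$, and $1/n\le\rho s$. Hence \eqref{F1} gives
\begin{align}\label{diff}
\zeta_j-\zeta_j'=G+O(\rho s).
\end{align}
The product in \eqref{F3} does not depend on the whitening. So $\zeta_1^\top S^{-1}\zeta_2$ and $\zeta_1'^\top S^{-1}\zeta_2'$ are both at most $b^2$ in absolute value. By \eqref{diff} and $S^{-1}=I+O(\rho)$, their difference is $2\langle\zeta',G\rangle+\|G\|^2+O(\rho^2s)$. Since $\rho^2\le b\le s$,
\begin{align}\label{length}
\langle\zeta',G\rangle=-\tfrac12\|G\|^2+O(bs).
\end{align}

\paragraph{Step 3: integration by parts.}
Let $f(z,\xi)$ be locally Lipschitz, with $f$ and its gradient of polynomial growth. Define the seminorm
\[
[f]=\sup_{\|u\|=1}\|(u^\top z)f\|_*+\sup_{\|u\|=1}\|u^\top\nabla_zf\|_*+s\|\partial_\xi f\|_* .
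\]
Derivatives are needed only almost everywhere, because all laws in this step have densities. We claim that
\begin{align}
\E\big[(\zeta^\top z)f-\zeta^\top\nabla_zf\big]&=O(b[f]),\label{S1}\\
\E\big[(\zeta'^\top z)f-\zeta'^\top\nabla_zf-\langle\zeta',D\rangle\partial_\xi f\big]&=O(b[f]).\label{S2}
\end{align}
To prove \eqref{S2}, let $V'=V(P')$ and $\zeta''=B^{-1}\Pi_{V'^\perp}B\zeta'$. Then $\zeta''=O(\rho)$, and $\zeta''=\zeta'+O(b)$ by \eqref{F2}. Under $\bar P'_{V'}$, the vector $\Pi_{V'^\perp}Bz$ is standard normal on $V'^\perp$ and independent of $(\Pi_{V'}Bz,\xi-z^\top D)$. Gaussian integration by parts in the direction $\zeta''$, with $\xi-z^\top D$ held fixed, shows that
\[
F=(B^\top B\zeta'')^\top z\,f-\zeta''^\top\nabla_zf-\langle\zeta'',D\rangle\partial_\xi f
\]
has mean zero under $\bar P'_{V'}$. Also $\|F\|_*\le C\rho[f]$. By Lemma \ref{l:reg} and \eqref{PP}, $|\E F|\le C\rho(d^{-1/4}+\rho)[f]\le Cb[f]$. Replacing $\zeta''$ and $B^\top B\zeta''$ by $\zeta'$ costs $O((b+\rho^2)[f])$. This proves \eqref{S2}. The same argument with $P$ in place of $P'$, so that $B=I$ and the last term is absent, proves \eqref{S1}.

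Writing a difference of two values of $h$ as an integral of $h'$, as in Step 2, gives
\begin{align}\label{hdiff}
\big[h(\xi-z^\top\theta+r)-h(\xi-z^\top\theta')\big]\le C(\|\theta\|+\|\theta'\|+|r|+s).
\end{align}
Apply \eqref{S2} to $f=h(\xi)-h(\xi-z^\top D)$. The two derivative terms add up to $\langle\zeta',D\rangle h'(\xi)$, so $\langle\zeta',G\rangle=\eta\langle\zeta',D\rangle+O(bs)$. Put
\[
v=G/\|G\|,\qquad a=-\langle\zeta',D\rangle/\|G\| .
\]
By \eqref{length}, and because $C_0$ is large,
\begin{align}\label{aval}
2a\eta=\|G\|+O(b),\qquad s/5\le a\le2s .
\end{align}
Let $t=v^\top z$ and $\xi_0=\xi-at$. The operator $\partial_t=v^\top\nabla_z+a\partial_\xi$ differentiates in $t$ with $z-tv$ and $\xi_0$ held fixed. Subtract \eqref{S2} from \eqref{S1}, use $\zeta-\zeta'=G+O(b)$ from \eqref{diff}, and divide by $\|G\|$. We obtain
\begin{align}\label{S3}
\E[tf-\partial_tf]=O(b[f]/s).
\end{align}

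\paragraph{Step 4: a reflection.}
We now deduce from \eqref{S3} that $t$ can be replaced by $-t$ at small cost. This is the usual interpolation argument of Stein's method \cite{Bar}. Fix a unit vector $u=u_\perp+u_vv$ with $u_\perp\perp v$, and define
\[
\varphi(t)=(u_\perp^\top z+u_vt)\{h(\xi_0+at)-h(\xi_0)\}.
\]
For $0<\alpha<\pi$, put $t_\alpha=t\cos\alpha+g\sin\alpha$ with a new variable $g$, and $f_\alpha=\E_g\varphi'(t_\alpha)$. Since $\partial_tf_\alpha=\cot\alpha\,\E_g[g\varphi'(t_\alpha)]$,
\begin{align}\label{path}
\frac{d}{d\alpha}\E\varphi(t_\alpha)=-\sin\alpha\;\E[tf_\alpha-\partial_tf_\alpha].
\end{align}
To bound $[f_\alpha]$, put
\[
\lambda=a\sin\alpha,\quad \phi(r)=\E_gh'(r+\lambda g),\quad r_\alpha=\xi-a(1-\cos\alpha)v^\top z,\quad u_\alpha=u_\perp+(u_v\cos\alpha)v.
\]
Then
\[
f_\alpha=u_v\{\E_gh(r_\alpha+\lambda g)-h(\xi_0)\}+a(u_\alpha^\top z)\phi(r_\alpha)+u_v\lambda^2\phi'(r_\alpha).
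\]
The first term has seminorm at most $Cs$ by \eqref{hdiff}. For $j=0,1,2$, the function $\phi^{(j)}$ vanishes at $-\infty$ and has total variation at most $C\lambda^{-j}$. Also $\|\nabla_zr_\alpha\|\le4s$. So the second term has seminorm at most $C(a+as/\lambda)$, and the third at most $C(\lambda+s)$. In total $[f_\alpha]\le Cs/\sin\alpha$.

By \eqref{S3}, the derivative \eqref{path} is $O(b)$. Hence $\E\varphi(-t)=\E\varphi(t)+O(b)$, uniformly in $u$. Now
\[
\E\varphi(t)=u^\top\{\Psi(0)-\Psi(av)\},\qquad \E\varphi(-t)=u^\top(I-2vv^\top)\{\Psi(2av)-\Psi(av)\}.
\]
It follows that $\Psi(2av)-\Psi(av)=(I-2vv^\top)\{\Psi(0)-\Psi(av)\}+O(b)$, that is,
\[
\Psi(0)-\Psi(2av)=2v\,\E[t\{h(\xi)-h(\xi_0)\}]+O(b).
\]
By \eqref{S3} and \eqref{hdiff} with $f=h(\xi)-h(\xi_0)$, the last expectation is $a\eta+O(b)$. With \eqref{aval}, this gives
\begin{align}\label{refl}
\Psi(0)-\Psi(2av)=G+O(b)=\Psi(0)-\Psi(D)+O(b).
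\end{align}

\paragraph{Step 5: conclusion.}
Both $D$ and $2av$ have norm at most $C\rho\le1/10$. By \eqref{mono}, \eqref{refl}, \eqref{aval} and \eqref{diff},
\[
D=2av+O(b)=G/\eta+O(b)=(\zeta-\zeta')/\eta+O(b).
\]
Therefore $\|AD\|\le2\|A\zeta\|+2\|A\zeta'\|+Cb\|A\|_\op$. Condition \eqref{F4} for $P$ bounds $\|A\zeta\|$. The matrix associated with $P'$ is $AB^\top$, whose norms are at most twice those of $A$. Condition \eqref{F4} for $P'$ thus bounds $\|AB^\top B\zeta'\|$, which differs from $\|A\zeta'\|$ by at most $C\rho^2\|A\|_\op\le Cb\|A\|_\op$. \qed

\subsection{Proof of Proposition \ref{p:fit}}
Let $(z_i,\xi_i)$ be the clean points, and let $\zeta_1^*,\zeta_2^*,S^*$ be the statistics of Section \ref{sec:fit} computed from the whole clean sample. We intersect a bounded number of events, each of which fails with probability $O(n^{-2})$.

\paragraph{The clean sample.}
By (T1) and a union bound,
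\begin{align}\label{small}
\Big\|\sum_{i\in K}z_iz_i^\top\Big\|_\op\le C(d+|K|N)\qquad\text{for every index set }K.
\end{align}
Next, in each batch,
\begin{align}\label{unif}
\sup_{F\text{ simple}}\Big|\frac1m\sum_{i\in I_j}F(z_i,\xi_i)-\E_PF\Big|\le CN^{3/2}\sqrt{d/n}.
\end{align}
For indicators this is (T2). By polarization, it remains to treat $F=(u^\top z)_+^q1_H$ with $q\in\{1,2\}$ and $\|u\|\le1$. Truncate $(u^\top z)_+$ at $2\sqrt N$. The truncated function is an integral, of mass at most $4N$, of indicators covered by (T2). The truncation changes $\E_PF$ by at most $C/n$. By (T2) it affects at most $C\sqrt{dNn}$ sample points, so by \eqref{small} it changes the sample average by at most $CN^{3/2}\sqrt{d/n}$. This proves \eqref{unif}.

The vectors $h(\xi_i)z_i$ are centered by \eqref{model}, and they are subGaussian because $|h|\le1$. By (T3) and Lemma \ref{l:reg},
\begin{align}\label{clean}
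\|\zeta_j^*\|\le C\sqrt{\frac{Nd}n},\qquad \|\Pi_V\zeta_j^*\|\le \frac{C\sqrt N\,d^{1/4}}{\sqrt n},\qquad \|A\zeta_j^*\|\le \frac{C(\|A\|_F+\sqrt N\|A\|_\op)}{\sqrt n}.
\end{align}
Applying (T3) to $\zeta_2^*$ conditionally on the other two batches, we also get
\begin{align}\label{cleanprod}
|\zeta_1^{*\top}(2I-S^*)\zeta_2^*|\le CN\sqrt d/n .
\end{align}

\paragraph{The retained points.}
In case (i), each retained batch is the clean batch with at most $2o$ points removed. In case (ii), a Chernoff bound shows that more than $\bar o$ points are replaced with probability at most $e^{(e-1)o-\bar o}\le n^{-2}$. Outside this event, \eqref{small} and \eqref{unif} show that the unchanged points of each batch satisfy \eqref{trim}, so TRIM finds a valid set. This set lacks at most $2\bar o$ clean points and contains at most $\bar o$ outliers. Let $Q$ be the sum of $zz^\top$ over these outliers. Then \eqref{trim} gives $Q\preceq\nu(Q+2mI)$, so $\|Q\|_\op\le4\nu m$.

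In both cases, the removed and added points number at most $C\nu m$, and their sum of $zz^\top$ has norm at most $C\nu m$. By the Cauchy--Schwarz inequality, they change the average of every simple function by at most $C\nu$. In particular,
\[
e_j:=\zeta_j-\zeta_j^*=O(\nu),\qquad S=S^*+O(\nu).
\]
Together with \eqref{unif} and \eqref{clean}, this proves \eqref{F1}, \eqref{F2} and \eqref{F4}.

\paragraph{The product.}
Since $S^{-1}=2I-S^*+O(\rho^2+\nu)$,
\[
\zeta_1^\top S^{-1}\zeta_2=\zeta_1^{*\top}(2I-S^*)\zeta_2^*+\langle e_1,\zeta_2^*\rangle+\langle\zeta_1^*,e_2\rangle+O\big((\rho^2+\nu)^2\big).
\]
By \eqref{cleanprod}, the first and last terms total at most $b^2/2$ when $C_3$ is large. It remains to bound $|\langle e_1,\zeta_2^*\rangle|$ by $b^2/4$; the other cross term is symmetric. This is the only place where the two tolerances differ.

In case (i), $e_1=-m^{-1}\sum_{i\in I_1\setminus T}h(\xi_i)z_i$. The vector $\zeta_2^*$ is independent of the first clean batch, so $\max_{i\in I_1}|z_i^\top\zeta_2^*|\le C\sqrt N\|\zeta_2^*\|$ with probability at least $1-n^{-2}$. Hence, simultaneously for all $T$,
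\[
|\langle e_1,\zeta_2^*\rangle|\le CN\varepsilon\sqrt{d/n}\le CNb_{\rm ad}^2\le b^2/4 .
\]
In case (ii), $e_1$ is a function of the clean and observed points of the first batch, so it is independent of $\zeta_2^*$. By (T3), $|\langle e_1,\zeta_2^*\rangle|\le C\|e_1\|\sqrt{N/n}\le C\nu\sqrt{N/n}\le b^2/4$. \qed

\subsection{Proof of Proposition \ref{p:coef}}
Let $\Psi(\vartheta)=\E[h(y-z^\top\vartheta)z]$. We have $\E|y|\le5p$ and $\|\Psi(0)\|\le\|\Delta\|+2p\le3p$. By Lemma \ref{l:curv}, $\Psi$ has a zero $\theta$ with $\|\theta\|\le6p$. Then $\E|y-z^\top\theta|\le11p\le\sigma$, so the law belongs to $\mathcal P$ and has coefficient vector $\theta$.

For types 1 and 2, the response is independent of $w$, because $\sgn(z_1)$ is a fair sign independent of $(w,\chi_j)$. By Gaussian integration by parts, the last $k$ coordinates of $\Psi(0,\alpha\Delta)$ are therefore
\[
\{(1-2p)(1-\alpha)\eta_0-p\alpha(\eta_1+\eta_2)\}\Delta,
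\]
where $\eta_j\in[0,1]$ is the mean of $h'(y-\alpha w^\top\Delta)$ for type $j$. For $\alpha\in[\frac12,1]$ we have $\eta_0\ge1/2$. The factor in braces is positive at $\alpha=1/2$ and nonpositive at $\alpha=1$. Since $\Psi$ is continuous, there is $\alpha\in[\frac12,1]$ such that $\tilde\theta=(0,\alpha\Delta)$ satisfies $\Psi(\tilde\theta)=(J,0,\dots,0)$ for some $J$. By Lemma \ref{l:curv},
\[
J\theta_1=\langle\Psi(\tilde\theta)-\Psi(\theta),\theta-\tilde\theta\rangle\ge\tfrac12\|\theta-\tilde\theta\|^2\ge\tfrac12J^2 .
\]
So $|\theta_1|\ge|J|/2$, and $\theta_1=0$ if $J=0$.

Put $q_j(t)=\{h(j-t)+h(j+t)\}/2$. Type 0 contributes nothing to $J$, and averaging over $z_1$ in the other two types gives
\[
J=p\sqrt{2/\pi}\;\E\big[\ell(w)q_1(\alpha w^\top\Delta)-\iota\,q_2(\alpha w^\top\Delta)\big].
\]
Claim (i) follows from $q_1(0)=q_2(0)$. Claim (ii) follows because $q_2\ge q_1$ everywhere and $q_2(t)-q_1(t)=|t|/2$ for $|t|\le1$.

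For (iii), we use $q_1(t)=(1-|t|/2)_+=\int_\R\cos(\omega t)\frac{\sin^2\omega}{\pi\omega^2}\,d\omega$. It gives
\[
\E\big[\cos(\Gamma w^\top\Delta)\,q_1(\alpha w^\top\Delta)\big]=\int_\R\frac{\sin^2\omega}{\pi\omega^2}\,e^{-\|\Delta\|^2(\alpha\omega-\Gamma)^2/2}\,d\omega .
\]
For $\Delta\ne0$, restrict the integral to the interval of length $1/\|\Delta\|\ge2$ that starts at $\Gamma/\alpha$. There the exponential is at least $e^{-1/2}$, we have $\omega\le2\Gamma+1/\|\Delta\|$, and $\sin^2\omega$ has average at least $1/4$. The integral is thus at least $c\|\Delta\|/(1+\Gamma\|\Delta\|)^2$. \qed

\subsection{Proof of Proposition \ref{p:close}}
We reveal the types, which can only increase both distances. Let $W$ be the matrix whose rows are the vectors $w_i$ of the $n_0\le n$ points of type 0.

(i) The two laws differ only in the type 0 responses. Given $W$, these have laws $\mathcal N(0,p^2(I+\mu WW^\top))$ and $\mathcal N(0,p^2I)$. Since $t-\log(1+t)\le t^2/2$ for $t\ge0$, the conditional divergence is at most $\mu^2\|W^\top W\|_F^2/4$. Finally, $\E[\|W^\top W\|_F^2\mid n_0]=n_0k(n_0+k+1)\le2n^2k$.

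(ii) The points of types 0 and 2 have the same law in both mixtures, so we condition on them. Then $\Delta$ is Gaussian with covariance $p^2(W^\top W+nI)^{-1}$. By (T1), this dominates $p^2I/(10n)$ outside an event of probability $e^{-n/2}$.

Let $\chi_i=y_i\,\sgn(z_{i1})$ for the $n_1\le n$ points of type 1. Their conditional likelihood ratio is $\E_\Delta\prod_i\{1+\chi_i\ell_\Delta(w_i)\}$. With $\tilde\Delta$ a conditionally independent copy of $\Delta$, its second moment under the second mixture is
\[
\E(1+\gamma^2K)^{n_1}\le\E e^{kK},\qquad K=\tfrac12\Big(e^{-\Gamma^2\|\Delta-\tilde\Delta\|^2/2}+e^{-\Gamma^2\|\Delta+\tilde\Delta\|^2/2}\Big)\le1 .
\]
By (T4), there is a numerical $c_1>0$ such that each of $\|\Delta\pm\tilde\Delta\|$ is at least $c_1p\sqrt{k/n}$ except with probability $e^{-5k}$. For large $C_4$ we get
\[
\E e^{kK}\le2e^{-4k}+\exp\big(kd^{-C_4c_1^2/2}\big)\le5/4 .
\]
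The conditional chi-square divergence is at most $1/4$, so the conditional total variation distance is at most $1/4$. Adding $e^{-n/2}$ completes the proof. \qed

\end{document}
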